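# ON THE RATE OF "DEGENERACY" IN THE CANDECOMP/PARAFAC MODEL FOR GENERIC ARRAYS WITH A MODE OF SIZE AT LEAST R

Claude

*Autonomous unpublished manuscript*

The CANDECOMP/PARAFAC (CP) model fits $R$ rank-1 factors to a real $I\times J\times K$ array by least squares. Krijnen, Dijkstra, and Stegeman proved that every minimizing sequence diverges if no optimal solution exists. We bound the rate of this divergence from below. For almost every array without an optimal solution, a fit within $\varepsilon$ of the infimum requires a parameter norm of order at least $\varepsilon^{-1/2}$ if two modes have size at least $R$, and at least $\varepsilon^{-1/6}$ if one mode does. The exponent $1/2$ is attained on an open set of arrays, and no exponent independent of $R$ is valid for all arrays. If two modes have size at least $R$, we also prove the converse for almost every array: a single unbounded minimizing sequence implies that no optimal solution exists.

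Key words: Candecomp, Parafac, diverging factors, border rank, semialgebraic sets.

## 1. Introduction

The CP model of Carroll and Chang (1970) and Harshman (1970) approximates a real $I\times J\times K$ array $X$ by a sum of $R$ outer products, called factors. It does so by minimizing

$$f(\theta)=\|X-\Phi(\theta)\|^2,\qquad \Phi(\theta)=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1}$$

Here $\theta=(A,B,C)$ consists of the matrices with columns $a_r$, $b_r$, and $c_r$. The vectors $a_r$ and $b_r$ have unit length, so $\|\theta\|$ is large only if some factor is large.

The infimum of $f$ may fail to be attained, and this happens for a set of arrays of positive volume (De Silva & Lim, 2008; Stegeman, 2008). Kruskal, Harshman, and Lundy (1989) connected this failure with "degeneracy", in which factors grow and nearly cancel while the fit barely improves. Krijnen, Dijkstra, and Stegeman (2008, Theorem 1) proved that, if the infimum is not attained, then $f(\theta_n)\downarrow\inf f$ implies $\|\theta_n\|\to\infty$. See also De Silva and Lim (2008, Proposition 4.8). This theorem does not say how large the factors must be for a given fit. Nor does it say whether divergence, in turn, implies non-existence.

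The closest quantitative result is due to Hackbusch (2022). He showed, for arrays of any order, that if $R=2$ and $X$ is a limit of rank-2 arrays but has higher rank, then $\|X-\Phi(\theta)\|\le\varepsilon$ forces factors of size at least proportional to $\varepsilon^{-1/2}$. Liu (2026) describes the trade-off between error and factor sizes for a fixed array with $\inf f=0$, and computes it for particular arrays. Lehmkuhl and Lickteig (1989) and Ganesh, Koiran, and Oliveira (2026) study the opposite question of how much divergence suffices. None of these rates concerns data with a nonzero residual. For such data and $R=2$, Stegeman and Friedland (2017, Lemma 3.3) showed that the limit of the fitted arrays almost always has rank 2 in every mode, which essentially settles the converse for two factors. Evert and De Lathauwer (2022) guarantee existence near arrays with a well-conditioned exact decomposition.

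We prove that, for almost every $X$ without an optimal solution, there is a $\gamma>0$ such that

$$f(\theta)-\inf f\ \ge\ \gamma\,\|\theta\|^{-p}\qquad\text{for all }\theta. \tag{2}$$

We obtain $p=2$ if two of $I,J,K$ are at least $R$, and $p=6$ if one of them is. These exponents do not grow with $R$ or with the size of the array, and the residual need not be small. The result holds with probability one whenever the data have a density.

Section 2 fixes the notation, and Section 3 examines the limit of the fitted arrays. In Section 4 we prove (2). Section 5 establishes the converse for almost every array with two modes of size at least $R$. Section 6 shows that $p=2$ is sharp and that exceptional arrays exist. Section 7 discusses what remains open.

## 2. Notation

We assume $I,J,K\ge2$. Norms and inner products are Euclidean (Frobenius), a prime denotes transposition, and $G^+$ is the Moore–Penrose inverse of $G$. An array $Y$ has $I\times J$ slices $Y_1,\dots,Y_K$, and we write $Y[y]=\sum_k y_kY_k$ for $y\in\mathbb R^K$.

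Let $S$ be the set of arrays $\Phi(\theta)$ and $\bar S$ its closure. A sequence is *minimizing* if $f(\theta_n)\to\inf f$. Monotonicity is not required. "Almost every" refers to Lebesgue measure on $\mathbb R^{I\times J\times K}$, and constants may depend on $X$ and $R$.

Write $c_r=d_r\tilde c_r$ with $d_r\ge0$ and $\|\tilde c_r\|=1$, and let $D=\operatorname{diag}(d)$. Then $\|\theta\|^2=\|d\|^2+2R$, which is unaffected by permuting the modes. With $\odot$ the column-wise Kronecker product, the three unfoldings of $\Phi(\theta)$ are $AD(\tilde C\odot B)'$, $BD(\tilde C\odot A)'$, and $\tilde CD(B\odot A)'$. The *rank of an array in a mode* is the rank of the corresponding unfolding.

Let $\sigma_R$ denote the $R$th largest singular value, taken as zero if there are fewer than $R$. Each unfolding has the form $H=GDW'$, where $G$ and $W$ have unit columns. Since $\|DW'\|=\|d\|$,

$$\sigma_R(H)\le\|d\|\,\sigma_R(G)\le\|H\|, \tag{3}$$

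and the same holds with $W$ in place of $G$.

We use four standard facts about semialgebraic sets (Bochnak, Coste, & Roy, 1998; Van den Dries, 1998).

- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. From a semialgebraic family of nonempty sets, points can be selected semialgebraically. A semialgebraic set of positive measure has an interior point.
- **(S2)** A semialgebraic function on an open set is smooth, and has locally constant sign, outside a closed semialgebraic set of measure zero.
- **(S3)** For small $t>0$, a semialgebraic function of $t$ is either zero or a convergent Puiseux series. In the latter case it is asymptotic to $ct^q$, with $c\ne0$ and $q$ rational.
- **(S4)** The members of a semialgebraic family of functions of one variable are piecewise smooth and monotone, with a uniformly bounded number of pieces.

## 3. The Limit Array for Generic Data

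Let $h(X)$ be the squared distance from $X$ to $\bar S$. If $h$ is differentiable at $X$ and $Y\in\bar S$ is closest to $X$, then $\nabla h(X)=2(X-Y)$, because $\|\cdot-Y\|^2-h$ is minimal at $X$. Hence, by (S2), there is an open semialgebraic set $U$ of full measure on which the closest point $P(X)$ is unique and smooth in $X$ (see Friedland & Stawiska, 2013). We choose $U$ such that the derivative $\mathrm dP$ has locally constant rank.

For $X\in U$, let $\hat X=P(X)$ and let $\mathcal T$ be the range of $\mathrm dP(X)$. An optimal solution exists if and only if $\hat X\in S$. By compactness, $\Phi(\theta_n)\to\hat X$ along every minimizing sequence.

Part (i) of the first lemma is a form of the generic sharpness of semialgebraic optimization problems (Drusvyatskiy, Ioffe, & Lewis, 2016). We give a direct proof.

**Lemma 1.** *Let $X\in U$ and let $U_0\subset U$ be a neighborhood of $X$. There are $\rho,\kappa>0$ such that the following hold for all $Y\in\bar S$ close enough to $\hat X$.*

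*(i) $\|X-Y\|^2-\|X-\hat X\|^2\ge2\rho\operatorname{dist}(Y,P(U_0))$.*

*(ii) If $\|V\|=1$ and $Y+\lambda V\in\bar S$ for all real $\lambda$, then $\operatorname{dist}(V,\mathcal T)\le\kappa\|Y-\hat X\|^{1/2}$.*

*Proof:* Shrinking $U_0$ only strengthens (i). By the constant rank theorem, we may therefore assume that $U_0$ is open and that $\mathcal M=P(U_0)$ is a submanifold with tangent space $\mathcal T$ at $\hat X$. For $X^*\in U_0$, the residual $X^*-P(X^*)$ is normal to $\mathcal M$, because $\mathcal M\subset\bar S$. Thus $X^*\mapsto(P(X^*),X^*-P(X^*))$ is a continuous injection into the normal bundle of $\mathcal M$, which has dimension $IJK$. By invariance of domain, its image is open.

Put $E_0=X-\hat X$. It follows that, for some $\rho>0$, we have $P(Q+E)=Q$ whenever $Q\in\mathcal M$, $E$ is normal at $Q$, $\|Q-\hat X\|\le2\rho$, and $\|E-E_0\|\le2\rho$. For such pairs,

$$2\langle E,Y-Q\rangle\le\|Y-Q\|^2\qquad\text{for all }Y\in\bar S. \tag{4}$$

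In both parts we may assume that the distance to be bounded is positive.

For (i), let $Q$ be the point of $\mathcal M$ closest to $Y$, and write $Y-Q=\delta N$ with $\delta>0$ and $N$ a unit normal. The normal component $E_1$ of $X-Q$ tends to $E_0$ as $Y\to\hat X$. So (4) applies to $E=E_1+\rho N$ and gives $2\delta\langle X-Q,N\rangle+2\rho\delta\le\delta^2$. Hence

$$\|X-Y\|^2=\|X-Q\|^2-2\delta\langle X-Q,N\rangle+\delta^2\ge\|X-\hat X\|^2+2\rho\delta .$$

For (ii), take a unit vector $N\perp\mathcal T$ with $\langle N,V\rangle=\operatorname{dist}(V,\mathcal T)$. Apply (4) to $Y\pm\lambda V$, with $Q=\hat X$ and $E=E_0\pm\rho N$, and add the two inequalities. With $\Delta=Y-\hat X$, this gives

$$4\rho\lambda\operatorname{dist}(V,\mathcal T)\le4\|E_0\|\|\Delta\|+2\|\Delta\|^2+2\lambda^2 .$$

Take $\lambda=\|\Delta\|^{1/2}$, or let $\lambda\downarrow0$ if $\Delta=0$. □

**Lemma 2.** *Let $\Lambda$ be a linear map from arrays to matrices. For almost every $X$, and every $V$ such that $\hat X+\lambda V\in\bar S$ for all real $\lambda$, the matrix $\Lambda(V)$ maps the null space of $\Lambda(\hat X)$ into the range of $\Lambda(\hat X)$.*

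*Proof:* By (S2), the rank of $\Lambda(P(\cdot))$ is constant near almost every $X$. Lemma 1(ii) with $Y=\hat X$ gives $V=\mathrm dP(X)\dot X$ for some $\dot X$. The matrices $H(s)=\Lambda(P(X+s\dot X))$ have constant rank for small $s$. So each null vector of $H(0)$ extends to a smooth $v(s)$ with $H(s)v(s)=0$. Differentiating yields $\Lambda(V)v(0)=-H(0)\dot v(0)$. □

For $R=2$, the next lemma is due to Stegeman and Friedland (2017).

**Lemma 3.** *If $R\le\min(K,IJ)$, then $\hat X$ has rank $R$ in the third mode for almost every $X$. The analogous statements hold for the other modes.*

*Proof:* Let $\Phi(\theta_n)\to\hat X$. Since $R\le IJ$, the slices of $\Phi(\theta_n)$ lie in an $R$-dimensional space $L_n$ spanned by rank-1 matrices. Along a subsequence, $L_n$ converges to an $R$-dimensional space $L$, which contains the slices of $\hat X$. Every array with slices in $L$ belongs to $\bar S$, as is seen by projecting its slices on $L_n$.

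Suppose the slices of $\hat X$ span fewer than $R$ dimensions. Then some nonzero $Z\in L$ is orthogonal to all of them, and $\hat X[y]=0$ for some unit vector $y$. Let $V_k=y_kZ$, and let $\Lambda(Y)$ be the map $u\mapsto Y[u]$. Since $V[y]=Z$ is not in the range of $\Lambda(\hat X)$, Lemma 2 confines $X$ to a set of measure zero. □

The last lemma is a semialgebraic version of the idealistic Bertini theorem of Teissier (1977). Similar estimates underlie the stratification theorems of Loi (1998).

**Lemma 4.** *Let $F(X,w)$ be smooth and semialgebraic on an open semialgebraic set $\Omega$, on which $w$ is bounded. For almost every $X$ there is a $\kappa$ such that*

$$\|\nabla_XF(X,w)\|\le\kappa\big(|F(X,w)|+\|\nabla_wF(X,w)\|\big)\qquad\text{whenever }(X,w)\in\Omega .$$

*Proof:* Let $g(X,s)$ be semialgebraic for $X$ in an open cube and $0<s<1$. We first show that, for almost every $X$ in the cube,

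$$\|\nabla_Xg(X,s)\|=O(|g(X,s)|)\qquad\text{as }s\downarrow0. \tag{5}$$

For almost every $X$, the exceptional set of (S2) contains $(X,s)$ for only finitely many $s$. If such an $X$ has $g(X,s)=0$ for small $s$, then $g$ vanishes near these points, and (5) holds.

For rational $q$, let $g_q=\arctan(s^{-q}g)$. Its derivative with respect to the $i$th entry of $X$ is the semialgebraic function

$$\partial_ig_q=\frac{s^{-q}\,\partial_ig}{1+s^{-2q}g^2}.$$

By (S4), the integral of $|\partial_ig_q|$ along a line in direction $i$ is bounded independently of the line and of $s$. Its integral over the cube is therefore bounded as well. By (S3) and Fatou's lemma, $|\partial_ig_q(X,s)|$ has a finite limit as $s\downarrow0$, for almost every $X$. This holds for all $i$ and all rational $q$ simultaneously. Choosing $q$ such that $g(X,s)\sim cs^q$ with $c\neq0$ proves (5).

Now suppose that the lemma fails on a set of positive measure. By (S1), it fails on an open cube, and there is a semialgebraic $w(X,s)$ at which

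$$|F|+\|\nabla_wF\|<s\,\|\nabla_XF\|. \tag{6}$$

Apply (5) to $g(X,s)=F(X,w(X,s))$ and to the bounded coordinates of $w(X,s)$. For almost every $X$ in the cube, the chain rule gives

$$\|\nabla_XF\|\le\|\nabla_Xg\|+\|\mathrm d_Xw\|\,\|\nabla_wF\|=O(|F|+\|\nabla_wF\|).$$

This contradicts (6) for small $s$. □

## 4. The Rate of Divergence When No Optimal Solution Exists

For a single array without an optimal solution, (2) always holds for some $p$. This follows by applying (S3) to $\min\{f(\theta):\|\theta\|\le1/t\}-\inf f$. Our main result bounds $p$ by an absolute constant.

**Theorem 1.** *Let $R\le\max(I,J,K)$. Put $p=2$ if at least two of $I,J,K$ are at least $R$, and $p=6$ otherwise. For almost every $X$ such that $f$ does not attain its infimum, there is a $\gamma>0$ with*

$$f(\theta)-\inf f\ge\gamma\|\theta\|^{-p}\qquad\text{for all }\theta .$$

The proof rests on two propositions about the semialgebraic function

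$$\omega_p(Y)=\inf_\theta\ \|\theta\|^p\,\|\Phi(\theta)-Y\| .$$

The first needs no genericity. For $R=2$ its rank condition holds automatically, and it is the real three-way case of the theorem of Hackbusch (2022). The reduction to commuting matrices in its proof is classical (Strassen, 1983).

**Proposition 1.** *If $Y\in\bar S\setminus S$ has rank $R$ in two modes, then $\omega_2(Y)>0$.*

*Proof:* Let these be the first two modes. Suppose that $\varepsilon_n=\|\Phi(\theta_n)-Y\|$ satisfies $\varepsilon_n\|\theta_n\|^2\to0$. Project the vectors $a_r$ and $b_r$ orthogonally on the column spaces of the first two unfoldings of $Y$, and renormalize. This increases neither $\varepsilon_n$ nor $\|\theta_n\|$, so we may assume $I=J=R$. We drop the index $n$ and write $\Phi$ for $\Phi(\theta)$.

By (3), $A^{-1}$ and $B^{-1}$ have norm $O(\|\theta\|)$. Each $d_r$ is bounded away from zero, since deleting factor $r$ leaves an unfolding of rank less than $R$. Pass to a subsequence along which the $\tilde c_r$ converge, and choose $y$ orthogonal to none of their limits. Then $\Phi[y]=A\operatorname{diag}(c_r'y)B'$ has an inverse of norm $O(\|\theta\|^2)$. Since $\varepsilon\|\theta\|^2\to0$, the matrix $Y[y]$ is nonsingular. Consequently, $\Phi[y]^{-1}$ is in fact bounded.

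Let $M_k=Y_kY[y]^{-1}$ and $N_k=\Phi_k\Phi[y]^{-1}=M_k+O(\varepsilon)$. The $N_k$ are real linear combinations of the complementary rank-1 projectors

$$\Pi_r=Ae_re_r'A^{-1}=(c_r'y)\,a_rb_r'\,\Phi[y]^{-1},\qquad\|\Pi_r\|=O(\|\theta\|).$$

Hence the $M_k$ commute and have real eigenvalues. If all were diagonalizable, they would be simultaneously diagonalizable over $\mathbb R$, and $Y$ would belong to $S$. So some $M_k$ is not diagonalizable.

Let $q$ be the monic polynomial whose roots are the distinct eigenvalues of this $M_k$, each taken once. Then $q(M_k)$ is nilpotent and nonzero. Writing $N_k=\sum_r\lambda_r\Pi_r$, we find

$$\sum_rq(\lambda_r)^2=\operatorname{tr}\big(q(N_k)^2\big)=\operatorname{tr}\big(q(M_k)^2\big)+O(\varepsilon)=O(\varepsilon).$$

The numbers $q(\lambda_r)$ are real, so each is $O(\varepsilon^{1/2})$. Thus $q(N_k)=\sum_rq(\lambda_r)\Pi_r$ has norm $O(\varepsilon^{1/2}\|\theta\|)$ and tends to zero. This contradicts $q(M_k)\ne0$. □

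With rank $R$ in only one mode, Proposition 1 is false (see Theorem 4). In that case we use the genericity of the data.

**Proposition 2.** *If $R\le\max(I,J,K)$, then $\omega_6(\hat X)>0$ for almost every $X$ with $\hat X\notin S$.*

*Proof:* Let $R\le K$. We may assume $R<IJ$, since otherwise $S$ contains all arrays. For unconstrained $w=(a,b,y)$, define

$$F(X,w)=\|P(X)[y]-ab'\|.$$

Fix an $X\in U$ with $\hat X\notin S$ for which the conclusion of Lemma 3 holds, and for which that of Lemma 4 holds on each of the sets $\{F>0,\ \|w\|<j\}$, $j=1,2,\dots$. Write $F(w)$ for $F(X,w)$, and let $L$ be the $R$-dimensional span of the slices of $\hat X$.

Suppose that $\omega_6(\hat X)=0$. By (S1), there is a semialgebraic curve $\theta(t)$ such that $Y(t)=\Phi(\theta(t))$ satisfies $\|\theta(t)\|^6\|Y(t)-\hat X\|\to0$ as $t\downarrow0$. Replace $t$ by a suitable power of $t$. By (S3), the unit vectors $a_r(t)$, $b_r(t)$, and $\tilde c_r(t)$ are then convergent power series, and $\|Y(t)-\hat X\|$ is asymptotic to a positive multiple of $t^{6m}$ for an integer $m\ge1$. Thus

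$$\|Y(t)-\hat X\|=O(t^{6m}),\qquad\|\theta(t)\|=O(t^{-m}). \tag{7}$$

*Step 1: nearly critical points of $F$.* Since $\hat X\notin S$, the rank-1 matrices in $L$ do not span $L$. Let $G=\hat X[y^*]$ have unit norm and be orthogonal to all of them. Then $a'Gb=0$ whenever $F(a,b,y)=0$. On the other hand, $\langle G,Y(t)[y^*]\rangle\to1$. By (7), for each small $t$ some $r$ has $|a_r(t)'Gb_r(t)|\ge4\beta t^m$, where $\beta>0$ is a constant.

The $R$th singular value of the third unfolding of $Y(t)$ is bounded away from zero. So the slices of $Y(t)$ have the same span as its $R$ matrices $a_s(t)b_s(t)'$, and $a_r(t)b_r(t)'=Y(t)[y(t)]$ with $y(t)$ bounded. The point $w(t)=(a_r(t),b_r(t),y(t))$ therefore has $F(w(t))=O(t^{6m})$, while $F$ has no zero within distance $\beta t^m$ of it.

Choose a constant $\mu$ with $F(w(t))^{1/6}<\mu\beta t^m$ for all small $t$. As in the variational principle of Ekeland (1974), let $w$ minimize $F(w)^{1/6}+\mu\|w-w(t)\|$. Comparison with $w(t)$ gives $\|w-w(t)\|<\beta t^m$, and hence $0<F(w)\le F(w(t))$. Minimality also gives $\|\nabla(F^{1/6})(w)\|\le\mu$.

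Letting $t\downarrow0$, we obtain a bounded sequence $w_n=(a_n,b_n,y_n)$ with $\|a_n\|,\|b_n\|\to1$ and

$$0<F_n=F(w_n)\to0,\qquad\|\nabla F(w_n)\|=O(\eta_n),\qquad\text{where }\eta_n=F_n^{5/6}. \tag{8}$$

Let $Z_n=(\hat X[y_n]-a_nb_n')/F_n$. We may assume that $Z_n$ converges to a matrix $Z$ of unit norm. The entries of $\nabla_yF(w_n)$ are $\langle Z_n,\hat X_k\rangle$, so $Z\perp L$. Hence, for large $n$,

$$|a_n'Zb_n|=F_n\,|\langle Z,Z_n\rangle|\ge F_n/2. \tag{9}$$

*Step 2: genericity.* The derivative of $F(\cdot,w_n)$ in a direction $\dot X$ is $\langle Z_n,V[y_n]\rangle$, where $V=\mathrm dP(X)\dot X$. By Lemma 4 and (8),

$$\langle Z_n,V[y_n]\rangle=O(\eta_n)\qquad\text{uniformly for }V\in\mathcal T,\ \|V\|\le1 .$$

For a unit vector $x$, the line through $Y(t)$ with direction $x\circ b_r(t)\circ\tilde c_r(t)$ lies in $S$. By Lemma 1(ii) and (7), this direction is within $O(t^{3m})$ of $\mathcal T$. Define $t_n$ by $t_n^{3m}=\eta_n$. Maximizing over $x$, we obtain for every $r$

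$$|\tilde c_r(t)'y_n|\;\|Z_nb_r(t)\|=O(\eta_n)\qquad\text{uniformly for }0<t\le t_n. \tag{10}$$

*Step 3: replacing $Z_n$ by $Z$.* Let $g(s)$ be a scalar polynomial and $v(s)=\sum_jv_js^j$ a vector polynomial, both of degree less than $3m$. A product of nonzero polynomials is nonzero. By homogeneity and compactness, there is therefore a constant $\kappa$, independent of $g$ and $v$, with

$$\max_{0\le s\le1}|g(s)|\cdot\sum_j\|v_j\|\le\kappa\max_{0\le s\le1}\|g(s)v(s)\|. \tag{11}$$

Write $b_r(t)=\sum_jb_{rj}t^j$. Discarding the terms of degree $3m$ and higher from $b_r(t)$ and $\tilde c_r(t)$ changes them by $O(\eta_n)$ for $t\le t_n$. So (10) and (11), with $t=st_n$, give

$$|\tilde c_r(t_n)'y_n|\sum_{j<3m}t_n^j\,\|Z_nb_{rj}\|=O(\eta_n).$$

For each of these finitely many fixed vectors, $\|Zb_{rj}\|\le2\|Z_nb_{rj}\|$ for large $n$. Indeed, this is trivial if $Zb_{rj}=0$, and otherwise it follows from $Z_n\to Z$. Therefore

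$$|\tilde c_r(t_n)'y_n|\;\|Zb_r(t_n)\|=O(\eta_n). \tag{12}$$

*Step 4: the contradiction.* By (7), we have $d_r(t_n)=O(\eta_n^{-1/3})$ and

$$a_nb_n'=Y(t_n)[y_n]+O(\eta_n)=\sum_rd_r(t_n)\,\big(\tilde c_r(t_n)'y_n\big)\,a_r(t_n)b_r(t_n)'+O(\eta_n).$$

Postmultiplying by $Z'$ and using (12) gives $\|Zb_n\|=O(\eta_n^{2/3})$. Exchanging the first two modes gives $\|Z'a_n\|=O(\eta_n^{2/3})$. Hence

$$|a_n'Zb_n|=|(Z'a_n)'Z^+(Zb_n)|=O(\eta_n^{4/3})=O(F_n^{10/9}).$$

Since $F_n\to0$, this contradicts (9). □

*Proof of Theorem 1:* For almost every $X$ with $\hat X\notin S$, we have $\omega_p(\hat X)>0$. This follows from Lemma 3 and Proposition 1 if $p=2$, and from Proposition 2 if $p=6$. By (S2), we may also assume that $\omega_p(P(\cdot))$ is continuous at $X$. It then exceeds some $\omega>0$ on a neighborhood $U_0$ of $X$, so that

$$\operatorname{dist}(\Phi(\theta),P(U_0))\ge\omega\|\theta\|^{-p}\qquad\text{for all }\theta .$$

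If $\Phi(\theta)$ lies in a small neighborhood of $\hat X$, Lemma 1(i) gives $f(\theta)-\inf f\ge2\rho\omega\|\theta\|^{-p}$. Outside this neighborhood, $f(\theta)-\inf f$ is bounded away from zero, because $\hat X$ is the only closest point. As $\|\theta\|\ge1$, the theorem follows. □

Krijnen et al. (2008, Corollary 2) showed that the normalized parameter matrices approach rank deficiency. Theorem 1 supplies a rate.

**Corollary 1.** *With $R$ and $p$ as in Theorem 1, for almost every $X$ without an optimal solution, every minimizing sequence satisfies*

$$\max\{\sigma_R(A_n),\sigma_R(B_n),\sigma_R(\tilde C_n)\}=O\big((f(\theta_n)-\inf f)^{1/p}\big).$$

*Proof:* The arrays $\Phi(\theta_n)$ are bounded. Combine the second inequality of (3) with Theorem 1. □

Theorem 1 also accounts for the slow decrease of $f$ in a degeneracy. In an *alternating least squares* (ALS) sequence, each step minimizes $f$ over one unconstrained parameter matrix and then restores the normalization.

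**Corollary 2.** *Let $R\le\max(I,J,K)$. For almost every $X$ without an optimal solution, there is a $\delta>0$ such that every ALS sequence has $f(\theta_n)-\inf f>\delta/n$ for infinitely many $n$.*

*Proof:* Let $R\le K$, and let $2\sigma$ be the $R$th singular value of the third unfolding of $\hat X$. As before $R<IJ$, so $\sigma>0$ by Lemma 3. Suppose that $f(\theta_n)-\inf f\le\delta/n$ for all large $n$. By (3), $\sigma_R(B_n\odot A_n)$ and $\sigma_R(\tilde C_n)$ are eventually at least $\sigma/\|d_n\|$. The same bound holds for $\tilde C_n\odot A_n$ and $\tilde C_n\odot B_n$, by Schur's inequality $\sigma_R(G\odot W)\ge\sigma_R(G)$ for $W$ with unit columns (cf. Krijnen et al., 2008, Eq. 10).

A step keeps $W$ fixed in an unfolding $GDW'$, and replaces $GD$, of norm $\|d_n\|$, by a matrix of norm $\|d_{n+1}\|$. With $\Delta_n=\|\Phi(\theta_{n+1})-\Phi(\theta_n)\|$, this gives

$$\|d_{n+1}\|\le\|d_n\|\,(1+\Delta_n/\sigma).$$

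The step is an orthogonal projection, so $\Delta_n^2=f(\theta_n)-f(\theta_{n+1})$. By the Cauchy–Schwarz inequality, $\Delta_n+\dots+\Delta_{2n-1}\le\sqrt\delta$. Hence $\|d_{2n}\|\le e^{\sqrt\delta/\sigma}\|d_n\|$ for all large $n$. But Theorem 1 gives $\|\theta_n\|^6\ge\gamma n/\delta$. These bounds are incompatible if $\sqrt\delta<(\sigma\log2)/6$. □

## 5. When an Optimal Solution Does Exist

An optimal solution does not always rule out divergence. If $X\ne0$ is a sum of $R-1$ factors, one of them can be split into two arbitrarily large multiples without changing the fit. The next result shows that such behavior is exceptional when two modes are large enough. The second half of its proof uses the familiar eigenvector method for CP (Leurgans, Ross, & Abel, 1993).

**Theorem 2.** *Let at least two of $I,J,K$ be at least $R$. For almost every $X$ that has an optimal solution, this solution is unique up to the order and signs of the columns. Moreover, every minimizing sequence converges to it after reordering and sign changes.*

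*Proof:* Let $R\le\min(I,J)$ and $\hat X=\Phi(A,B,C)$. By Lemma 3, we may assume that $\hat X$ has rank $R$ in the first two modes. Then $A$ and $B$ have full column rank and no $c_r$ is zero. Let $\alpha_r'$ and $\beta_r'$ be the rows of $A^+$ and $B^+$.

We first show that no two columns of $C$ are proportional. Let $\Lambda(Y)$ be the linear map $(G,H)\mapsto(GY_k-Y_kH)_{k=1}^K$, where $G$ is $I\times I$ and $H$ is $J\times J$. Suppose that $c_2=\mu c_1$, where necessarily $\mu\ne0$. Then $(\mu a_2\alpha_1',\,\beta_2b_1')$ is a null vector of $\Lambda(\hat X)$. Take $v$ not proportional to $c_1$, and put $V=a_1\circ b_1\circ v$. The line $\hat X+\lambda V$ lies in $S$, and $\Lambda(V)$ maps this null vector to $(\mu v_ka_2b_1')_k$. By Lemma 2, for almost every $X$ there are $G$ and $H$ with

$$\mu v_k\,a_2b_1'=G\hat X_k-\hat X_kH,\qquad k=1,\dots,K .$$

Premultiplying by $\alpha_2'$ and postmultiplying by $\beta_1$ gives $\mu v=(\alpha_2'Ga_1)c_1-(b_2'H\beta_1)c_2$. This is a multiple of $c_1$, a contradiction.

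We can now choose $y$ and $u$ such that all $c_r'y$ are nonzero and the ratios $\lambda_r=c_r'u/c_r'y$ are distinct. Let $\theta_n$ be minimizing, with columns $a_{rn},b_{rn},c_{rn}$, and put $Y^{(n)}=\Phi(\theta_n)$. Then

$$A^+Y^{(n)}[y](B^+)'=(A^+A_n)\operatorname{diag}(c_{rn}'y)(B^+B_n)'\to\operatorname{diag}(c_r'y),$$

so the three square matrices in this product are eventually nonsingular. Postmultiply the corresponding product for $u$ by the inverse of this one. With $\lambda_{rn}=c_{rn}'u/c_{rn}'y$, we obtain

$$(A^+A_n)\operatorname{diag}(\lambda_{rn})(A^+A_n)^{-1}\to\operatorname{diag}(\lambda_r).$$

Order the factors such that $\lambda_{rn}\to\lambda_r$. The rows of $(A^+A_n)^{-1}$ are left eigenvectors, and the limiting eigenvalues are simple. After rescaling, these rows therefore converge to the coordinate vectors. Postmultiplying them by $A^+$ yields vectors $\ell_{rn}\to\alpha_r$ with $\ell_{rn}'a_{sn}=0$ for $s\ne r$.

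The matrix with rows $\ell_{rn}'Y^{(n)}_k$ is a multiple of $c_{rn}b_{rn}'$, and it converges to $c_rb_r'\ne0$. Hence $b_{rn}\to b_r$ after sign changes. By symmetry, and with the same ordering, $a_{rn}\to a_r$. Finally, the rows of $C_n$ are the diagonals of $A_n^+Y_k^{(n)}(B_n^+)'$, so $C_n\to C$. Uniqueness follows by considering constant sequences. □

Theorems 1 and 2 together give the following.

**Corollary 3.** *Let at least two of $I,J,K$ be at least $R$. For almost every $X$, the following are equivalent:*

*(i) no optimal solution exists;*

*(ii) some minimizing sequence is unbounded;*

*(iii) inequality (2) holds with $p=2$ for some $\gamma>0$.*

The bound on $R$ cannot in general be raised by one. The $I\times I\times2$ arrays for which $X_2X_1^{-1}$ has distinct real eigenvalues form an open set, and each is a sum of $I$ factors. For $R=I+1$, splitting a factor shows that they satisfy (ii) but not (i).

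## 6. Sharpness of the Exponent and Exceptional Arrays

We first show that $p=2$ cannot be lowered in any format with two modes of size at least $R\ge2$.

**Theorem 3.** *Let $2\le R\le\min(I,J)$. There is a nonempty open set of arrays, each of which has no optimal solution and has a minimizing sequence with $f(\theta_n)-\inf f=O(\|\theta_n\|^{-2})$.*

*Proof:* Consider the arrays with slices

$$Y_k=G\,q_k(N)\,H',\qquad q_1(x)=1,\quad q_2(x)=x. \tag{13}$$

Here $G$ is $I\times R$, $H$ is $J\times R$ with the identity as its top block, $N$ is $R\times R$, and $q_3,\dots,q_K$ are polynomials of degree less than $R$. Let $Y^*$ be one such array, with $G$ of rank $R$ and $N$ equal to $N^*=e_1e_2'+\operatorname{diag}(0,0,3,\dots,R)$. Matrices $N$ near $N^*$ are nonderogatory. Thus $N^0,\dots,N^{R-1}$ are linearly independent and span all matrices that commute with $N$.

The parametrization (13) has a smooth left inverse on a full neighborhood of $Y^*$. To define it, let $G$ consist of the first $R$ columns of $Y_1$, let $H'=G^+Y_1$, and let $N_k$ consist of the first $R$ columns of $G^+Y_k$. Put $N=N_2$, and find $q_k$ by regressing $N_k$ on the powers of $N$. Hence the arrays (13) form a closed submanifold $\mathcal V$ of a neighborhood of $Y^*$. On $\mathcal V$, let $u$ be the squared difference of the two eigenvalues of $N$ near zero. This is a continuous real function.

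If $u>0$, then $N$ has distinct real eigenvalues $\lambda_r$, with rank-1 spectral projectors $\Pi_r$, and

$$Y_k=\sum_rq_k(\lambda_r)\,G\Pi_rH'. \tag{14}$$

So $Y\in S$. Conversely, let $Y\in S$ be near $Y^*$, with $Y_k=AD_kB'$ and $D_k$ diagonal. Let $B_1$ be the top $R\times R$ block of $B$. Since $G=AD_1B_1'$ has rank $R$, both $D_1$ and $B_1$ are nonsingular. Then $Y_k=GN_kH'$, with $H=BB_1^{-1}$ and $N_k=(B_1')^{-1}D_1^{-1}D_kB_1'$. These matrices commute, so $Y\in\mathcal V$. Also, $N$ is nonderogatory and diagonalizable over $\mathbb R$, so $u>0$.

Thus, near $Y^*$, the set $S$ is the part of $\mathcal V$ where $u>0$, and $\bar S$ lies in the part where $u\ge0$. Replacing $N^*$ by $N^*+se_2e_1'$ gives $u=4s$. So both signs occur arbitrarily close to $Y^*$, and $Y^*\in\bar S$.

By the tubular neighborhood theorem, each $X$ near $Y^*$ has a unique nearby point $Q(X)\in\mathcal V$ at which $X-Q(X)$ is normal, and $Q$ is continuous. The condition $u(Q(X))<0$ therefore defines a nonempty open set. Take $X$ in this set, and let $Y\in\bar S$ be closest to $X$. Then $\|Y-Y^*\|\le2\|X-Y^*\|$. If $u(Y)>0$, then $X-Y$ is normal to $\mathcal V$, so $Y=Q(X)$, which is impossible. Hence $u(Y)=0$, and no optimal solution exists.

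At this $Y$, the matrix $N$ has one $2\times2$ Jordan block, say with eigenvalue $\lambda$. In a Jordan basis, add $t^2$ to the lower left entry of this block, keeping $G$, $H$, and the $q_k$ fixed. The array changes by $O(t^2)$. The eigenvalue splits into $\lambda\pm t$, and the spectral projectors are $O(1/t)$. So (14) gives $\|\theta\|=O(1/t)$ and $f(\theta)-\inf f=O(t^2)$. □

Next we show that "almost every" cannot be removed from Theorem 1, even if $p$ is replaced by a larger constant. The idea of encoding polynomial equations by means of rank-1 slices comes from work on the complexity of three-way rank (Shitov, 2016; Schaefer & Štefankovič, 2018).

**Theorem 4.** *For every $m\ge1$ there are an $R\le(4m+1)^2$ and an $R\times R\times R$ array without an optimal solution, such that $\inf f=0$ and some minimizing sequence satisfies*

$$f(\theta_n)=O\big(\|\theta_n\|^{-(2^{m+1}-2)}\big).$$

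*Proof:* Take "row variables" $u,x_0,\dots,x_m$, "column variables" $v,z_0,\dots,z_{m-1}$, and the $2m$ equations

$$x_iv=uz_i,\qquad x_{i+1}v=x_iz_i,\qquad i=0,\dots,m-1. \tag{15}$$

If $x_0v\ne0$, they imply by induction that $x_m\ne0$. Number the two sides of the $l$th equation $2l-1$ and $2l$, and give $x_0v$ the number 0. For $j=0,\dots,4m$, label row $j$ and column $j$ of a square matrix with the row variable and the column variable of product number $j$. Exactly one row, $j^*$, has label $x_m$.

Let $L$ be the space of matrices $W$ with the following properties:

- the entries of column 0 depend only on the row label, and those of row 0 only on the column label;
- $W_{2l-1,2l-1}=W_{2l,2l}$ for $l=1,\dots,2m$;
- $W_{j^*0}=0$.

Let $L_0=\{W\in L:W_{00}=0\}$. This space is spanned by rank-1 matrices. These are its elements supported on column 0, its elements supported on row 0, the matrices $e_ie_j'$ with distinct $i,j\ge1$, and the matrices $(e_{2l-1}+e_{2l})(e_{2l-1}+e_{2l})'$.

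Every rank-1 matrix $ab'\in L$ lies in $L_0$. Otherwise $a_0b_0\ne0$, so the entries of $a$ and $b$ depend only on their labels. They would then solve (15) with $x_0v\ne0$ and $x_m=0$.

Now solve (15) by $u=v=1$ and $x_i=z_i=t^{2^i}$. Let $a(t)$ and $b(t)$ list the values of the row labels and the column labels. Then

$$W(t)=a(t)b(t)'-t^{2^m}e_{j^*}e_0'$$

belongs to $L$ and has $(0,0)$ entry $t$. In particular, some $W^*\in L$ has $(0,0)$ entry 1.

Put $R=\dim L$. Let the slices of $X$ be a rank-1 basis $W_1,\dots,W_{R-1}$ of $L_0$, followed by $W^*$. Since $L$ is not spanned by rank-1 matrices, $X\notin S$. However, $W^*-W(t)/t$ lies in $L_0$ and has norm $O(1/t)$. Therefore

$$W^*+t^{2^m-1}e_{j^*}e_0'=t^{-1}a(t)b(t)'+\sum_{k<R}\mu_kW_k,\qquad\mu_k=O(1/t).$$

Replacing the last slice of $X$ by this matrix gives an array $\Phi(\theta)$ with $\|\theta\|=O(1/t)$ and $f(\theta)=t^{2^{m+1}-2}$. Finally, $4m+1\le R\le(4m+1)^2$, and appending zero rows and columns produces an $R\times R\times R$ array with the same properties. □

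These arrays have rank $R$ in the third mode. For $m\ge2$, they show that Proposition 1 needs two modes of rank $R$, and that Hackbusch's bound does not extend to all three-way arrays with general $R$.

## 7. Conclusions and Discussion

For almost all data and $R\le\max(I,J,K)$, the divergence proved by Krijnen et al. (2008) has a minimal rate whose exponent is an absolute constant. In this setting, non-existence of an optimal solution yields all three symptoms of degeneracy in quantitative form: large factors, nearly rank deficient parameter matrices, and slow progress of ALS.

When two modes have size at least $R$, almost every array falls into one of two cases. Either every minimizing sequence converges, up to order and signs, to a single optimal solution, or every minimizing sequence diverges at least as fast as a multiple of $(f(\theta_n)-\inf f)^{-1/2}$. This concerns sequences that approach the global infimum. An algorithm may still diverge towards a suboptimal value when an optimal solution exists (Paatero, 2000), so several starting points remain necessary in practice.

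Some questions remain open. Our proofs give no explicit value for $\gamma$. With only one mode of size at least $R$, we do not know whether $p=6$ can be lowered to $p=2$, or for which formats the converse holds. For $R>\max(I,J,K)$, we have no absolute bound on the generic exponent.
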